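# On the Price of Bayesian Consistency

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The pseudo-posterior of Walker and Hjort is Hellinger consistent throughout the Kullback–Leibler support of the prior, but it alters the true posterior even where no alteration is needed. We show that for some priors no procedure can avoid this. We construct a prior whose Kullback–Leibler support contains all square-integrable densities on $[0,1]$, and whose true posterior is consistent at all but countably many of them. Every procedure which removes the exceptions is, at a Baire-generic density and along a random subsequence of sample sizes, less accurate than the true posterior by any prescribed margin. For a general prior we characterise the sets on which a consistent pseudo-posterior can merge with the true one. A second example shows that keeping the prior-mass rate of convergence can force disagreement on a set of positive prior probability.

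KEYWORDS: Baire category, Bayes nonparametrics, consistency, data-dependent prior, lower bound.

## 1. Introduction

A large-sample guarantee is often obtained by modifying a natural procedure, and one would like the modification to disappear when it is not needed. Bayesian density estimation provides a test case. If the prior $\Pi$ gives positive mass to every Kullback–Leibler neighbourhood of the true density $f_0$, then the posterior $\Pi^n$ is weakly consistent (Schwartz, 1965). It need not be Hellinger consistent, by an example in Barron, Schervish and Wasserman (1999), henceforth BSW. Bariletto and Walker (2025) point out that this example fails at just one member of its model.

Walker and Hjort (2001), henceforth WH, showed that the square root of the likelihood yields a pseudo-posterior for which the Kullback–Leibler condition does suffice. Its rate of convergence is also controlled by prior mass alone; see Zhang (2006), Bhattacharya, Pati and Yang (2019) and Alquier and Ridgway (2020). However, it differs from $\Pi^n$ even in regular parametric models. L'Huillier, Travis, Castillo and Ray (2023) correct the resulting loss of efficiency for certain functionals, and Baraud and Birgé (2020) give another surrogate, which merges with $\Pi^n$ under regularity conditions. WH themselves close by considering other powers, in order to stay nearer to the true posterior.

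The best conceivable version of their theorem would give, for each prior, a sequence $\{Q^n\}$ which is consistent under the Kullback–Leibler condition and merges with $\{\Pi^n\}$ whenever the latter is consistent too. We prove that there is no such theorem. The lower bound covers all data-dependent priors, all data-driven choices of power and all point estimators. We then determine how much agreement is attainable.

Densities are on $[0,1]$, and $x_1,x_2,\ldots$ are iid from $f_0$. Put

$$H(f,g)=\Big\{\int(\sqrt f-\sqrt g)^2\Big\}^{1/2},\qquad H(f)=H(f,f_0),\qquad D(f)=\int f_0\log(f_0/f),$$

$$A_\varepsilon=\{f:H(f)>\varepsilon\},\qquad K_\eta=\{f:D(f)\le\eta\},\qquad R_n(f)=\prod_{i=1}^n f(x_i)/f_0(x_i).$$

Let $\mathcal K$ be the set of $f_0$ with $\Pi(K_\eta)>0$ for all $\eta>0$. The pseudo-posterior of WH is $W^n(\mathrm df)\propto R_n^{1/2}(f)\,\Pi(\mathrm df)$, and its mean is $f^n$. Any posterior which is undefined for a given sample is set equal to $\Pi$. We write $\|\cdot\|$ for total variation distance, with values in $[0,1]$.

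A *procedure* is any sequence of distributions $Q^n$ on densities, depending measurably on $x_1,\ldots,x_n$ and in any way on $\Pi$. It is *consistent* at $f_0$ if $Q^n(A_\varepsilon)\to0$ a.s. for all $\varepsilon>0$, and it is a *repair* if it is consistent throughout $\mathcal K$. It *agrees* with the true posterior at $f_0$ if $\|Q^n-\Pi^n\|\to0$ a.s. A subset of a complete metric space is *residual* if it contains a countable intersection of dense open sets.

We use the following known results for $f_0\in\mathcal K$. Almost surely, for every $\eta>0$,

$$\int R_n\,\mathrm d\Pi\ge e^{-n\eta}\quad\text{for large }n \tag{1}$$

(BSW, Lemma 4). Also $W^n(A_\varepsilon)\to0$ exponentially and $H(f^n)\to0$ a.s. (WH, Theorems 1 and 2).

Further, for any $f_0$, if a finitely supported measure $\mu$ of total mass $|\mu|$ is carried by a convex set on which $H(f)\ge c$, then

$$\mathrm E\Big(\int R_n\,\mathrm d\mu\Big)^{1/2}\le|\mu|^{1/2}e^{-nc^2/2}. \tag{2}$$

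This holds because each successive predictive density lies in the convex set; see Le Cam (1986) and Walker (2004). Finally, $\mathrm E_f\phi$ is Hellinger continuous in $f$ whenever $\phi$ is a bounded function of finitely many observations.

Section 2 contains the main example. Section 3 characterises the attainable sets of agreement, and Section 4 deals with rates.

## 2. A prior which cannot be repaired without loss

Let $\mathcal P$ be the set of square-integrable densities with the $L_2$ metric. It is complete and separable and has no isolated points. Fix any countable dense set $\mathcal G=\{g_1,g_2,\ldots\}\subset\mathcal P$.

As in BSW, we surround a density with alternatives whose mixture imitates it. Our alternatives are built from linear equations over a finite field, an idea familiar from secret sharing (Blakley, 1979). At one particular sample size the data single out exactly one alternative, yet carry no evidence that any alternative is true. The true posterior selects it, and a consistent procedure cannot afford to. The use of category to study posteriors goes back to Freedman (1965).

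**Theorem 1.** There is a discrete prior $\Pi$ with $\mathcal P\subset\mathcal K$ whose true posterior is consistent at every point of $\mathcal K\setminus\mathcal G$ and at no point of $\mathcal G$. Every procedure $\{Q^n\}$ which is consistent on $\mathcal G$ has the following properties.

(a) Let $r_n\to0$ and $\tau_n$ be any positive sequences. For a residual set of $f_0\in\mathcal P$ there is, almost surely, a subsequence of sample sizes along which

$$\Pi^n\{H(f)<\tau_n\}\to1\qquad\text{and}\qquad Q^n\{H(f)>r_n\}\to1.$$

(b) Let $\mathcal F\subset\mathcal P$ be complete in a metric whose convergence implies Hellinger convergence, with $\mathcal G\cap\mathcal F$ dense in $\mathcal F$. For a residual set of $f_0\in\mathcal F$,

$$\limsup_{N\to\infty}\ \min_{N\le n\le N^2}\|Q^n-\Pi^n\|=1\quad\text{a.s.}$$

In (a) one may take $\tau_n=e^{-n}$ and $r_n=1/\log\log n$ for large $n$. Since $\mathcal G$ is at our disposal, (b) covers a one-parameter exponential family, or the infinitely differentiable densities. In these spaces, as in $\mathcal P$, a residual set remains residual when $\mathcal G$ is removed. The losses therefore occur where the true posterior is consistent.

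**Proof.** *The alternatives.* Let $G_m$ be the distribution function of $g_m$, and choose a prime $q_m>m+1$. Choose $0<\delta_m<1/m$ so that the window $V_m=\{x:G_m(x)<\delta_m\}$ satisfies $q_m^2\int_{V_m}g_m^2\le m^{-2}$, and so that

$$\rho_m=\{2\delta_m(1-q_m^{-1/2})\}^{1/2}$$

is none of the countably many numbers $H(g_m,g)$, $g\in\mathcal G$.

Write $q=q_m$ and let $\mathbb F_q$ be the field with $q$ elements. Given $d\ge1$, divide $[0,\delta_m)$ into $q^{d+1}$ equal intervals, labelled by $(a,b)\in\mathbb F_q^d\times\mathbb F_q$. A point $x\in V_m$ receives the label $(a(x),b(x))$ of the interval containing $G_m(x)$. Under $g_m$ the labels of successive observations in $V_m$ are iid uniform. For $s\in\mathbb F_q^d$ define

$$f_s(x)=\begin{cases}q\,g_m(x)\,\mathbf 1\{a(x)\cdot s=b(x)\},&x\in V_m,\\ g_m(x),&x\notin V_m,\end{cases}$$

and let $\mathcal C(m,d)$ be the set of these densities. Direct calculation gives $H(f_s,g_m)=\rho_m$ and $\|f_s-g_m\|_2\le1/m$. In particular $f_s\notin\mathcal G$.

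Suppose $f_0=g_m$, and that $\nu\le d$ of the first $n$ observations lie in $V_m$, with labels $(a_i,b_i)$. Then $R_n(f_s)=q^\nu$ if $s$ solves all the equations $a_i\cdot s=b_i$, and $R_n(f_s)=0$ otherwise. If the $a_i$ are linearly independent there are $q^{d-\nu}$ solutions, so that

$$q^{-d}\sum_sR_n(f_s)=1. \tag{3}$$

For fixed $\nu$, the probability that the first $\nu$ such vectors are dependent is at most

$$\sum_{i=0}^{\nu-1}q^{i-d}\le q^{\nu-d}/(q-1). \tag{4}$$

*The prior.* Choose $\eta_l\downarrow0$ in $(0,1)$ so that none of the densities $(1-\eta_l)g+\eta_l$, with $g\in\mathcal G$ and $g\ne1$, belongs to $\mathcal G$. This excludes only countably many values of $\eta_l$. Enumerate these densities as $h_1,h_2,\ldots$. If $f_0\in\mathcal P$ and $\|g-f_0\|_2\le\eta_l$, then $h=(1-\eta_l)g+\eta_l$ satisfies

$$D(h)\le\int(f_0-h)^2/h\le\eta_l(1+\|f_0-1\|_2)^2.$$

Hence any prior charging every $h_j$ has $\mathcal P\subset\mathcal K$.

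Let $m(1),m(2),\ldots$ take each positive integer value infinitely often. Let $w_j\propto2^{-j^2}$ sum to one, so that $\sum_{i>j}w_i\le4^{-j}w_j$. We define increasing integers $n_j$ and sets $\mathcal C_j$ recursively.

Take $f_0=g_{m(j)}$. It is not in the finite set $\{h_1,\ldots,h_j\}\cup\mathcal C_1\cup\cdots\cup\mathcal C_{j-1}$, so $R_n\to0$ a.s. on this set. Choose $n_j$ so that, with probability at least $1-2^{-j}$, we have $R_n\le2^{-j}w_j$ throughout the set for all $n\ge n_j$. Put $d_j=n_j^2+j$ and $\mathcal C_j=\mathcal C(m(j),d_j)$.

The prior is $\Pi=\sum_jw_j\Pi_j$, where $\Pi_j$ puts half its mass on $h_j$ and spreads the other half uniformly over $\mathcal C_j$.

*Consistency off $\mathcal G$.* Let $f_0\in\mathcal K\setminus\mathcal G$ and $\varepsilon>0$. Choose $m_0$ with $\rho_m\le\varepsilon/4$ for $m>m_0$.

If $m(j)>m_0$ and $\mathcal C_j$ meets $A_\varepsilon$, then $\mathcal C_j$ lies in a Hellinger ball on which $H(f)\ge\varepsilon/2$. Such a ball is convex.

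For each $m\le m_0$ choose a set $E_m$ with $|\int_{E_m}(f_0-g_m)|=2\beta_m>0$. The densities satisfying $|\int_{E_m}(f-g_m)|\le\beta_m$ form a convex set on which $H(f)\ge\beta_m$. For $s\ne s'$, a uniform label satisfies $b=a\cdot s=a\cdot s'$ with probability $q^{-2}$. The functions $f_s/g_m-1$ are therefore orthogonal in $L_2(g_m)$, and their squared norm is $\delta_m(q_m-1)$. By Bessel's inequality, at most $q_m/\beta_m^2$ members of $\mathcal C(m,d)$ lie outside the convex set, whatever the value of $d$.

Treat these exceptional members, and $h_j$, as singletons. Then there are $C<\infty$ and $c>0$ such that, for every $j$, the atoms of $\Pi_j$ in $A_\varepsilon$ are covered by at most $C$ convex sets on which $H(f)\ge c$. By (2) and subadditivity of the square root,

$$\mathrm E\Big(\int_{A_\varepsilon}R_n\,\mathrm d\Pi\Big)^{1/2}\le Ce^{-nc^2/2}\sum_jw_j^{1/2}.$$

Markov's inequality, the Borel–Cantelli lemma and (1) give $\Pi^n(A_\varepsilon)\to0$ a.s.

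*The posterior on $\mathcal G$.* Let $f_0=g_m$ and $m(j)=m$. The process $\sum_{i>j}w_i\int R_n\,\mathrm d\Pi_i$ is a nonnegative supermartingale with initial value at most $4^{-j}w_j$. It ever exceeds $2^{-j}w_j$ with probability at most $2^{-j}$.

Together with the choice of $n_j$, this gives an event of probability at least $1-2^{1-j}$ on which, for all $n\ge n_j$, the terms of $\Pi$ other than the uniform distribution on $\mathcal C_j$ contribute at most $2^{1-j}w_j$ to $\int R_n\,\mathrm d\Pi$. By (3), the remaining term contributes $w_j/2$ as long as the observed $a_i$ are independent. On this event, for such $n$,

$$\Pi^n\{f_s\in\mathcal C_j: s\text{ solves the observed equations}\}\ge1-2^{2-j}. \tag{5}$$

By (4), the first $n_j^2$ vectors are independent with probability at least $1-2^{-j}$. So almost surely (5) holds throughout $n_j\le n\le n_j^2$ for all large $j$ with $m(j)=m$. Since $H(f)=\rho_m$ on $\mathcal C_j$, the true posterior is inconsistent at $g_m$.

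*Part (b).* Put $Y_j=\min_{n_j\le n\le n_j^2}\|Q^n-\Pi^n\|$. Under $g_m$, the preceding paragraph and the consistency of $Q^n$ give $Y_j\to1$ a.s. along the indices with $m(j)=m$. For each $k$ the set

$$\{f_0\in\mathcal F:\mathrm E_{f_0}Y_j>1-1/k\text{ for some }j\ge k\}$$

is thus open and contains $\mathcal G\cap\mathcal F$. On the intersection of these sets $\limsup\mathrm EY_j=1$. As $Y_j\le1$, Fatou's lemma gives $\limsup Y_j=1$ a.s.

*Part (a).* Let $\Omega_k(f_0)$ be the event that, for some $n\ge k$, both $\Pi^n\{H(f)<\tau_n\}$ and $Q^n\{H(f)>r_n\}$ exceed $1-1/k$. These events decrease in $k$. It suffices to show that, for each $k$, the set

$$\{f_0\in\mathcal P:\mathrm{pr}_{f_0}(\Omega_k(f_0))>1-1/k\} \tag{6}$$

has dense interior.

Given a nonempty open set $O\subset\mathcal P$, choose $m$ such that $O$ contains the closed $L_2$ ball of radius $1/m$ about $g_m$, and $q_m-1>2k$. Take $j$ with $m(j)=m$, so large that $n_j\ge k$ and $r_n\le\rho_m/3$ for $n\ge n_j$.

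Let $T$ be the time of the $d_j$th observation in $V_m$, so that $T\ge n_j$. Let $\Gamma$ be the event that $T\le N$, that the $d_j$ vectors $a_i$ are independent, and that, with $\hat s$ the unique solution of the equations,

$$\Pi^T(\{f_{\hat s}\})>1-1/k,\qquad Q^T\{H(f,g_m)<\rho_m/3\}>1-1/k.$$

By (4), (5) and the almost sure consistency of $Q^n$ at $g_m$, we have $\mathrm{pr}_{g_m}(\Gamma)>1-1/k$ if $j$, and then $N$, are large enough.

The event $\Gamma\cap\{T=t,\hat s=s\}$ depends only on $x_1,\ldots,x_t$, and on it the likelihood ratio of $f_s$ to $g_m$ is $q^{d_j}$. Summing over $t$ and $s$ gives

$$q^{-d_j}\sum_s\mathrm{pr}_{f_s}(\Gamma,\ \hat s=s)=\mathrm{pr}_{g_m}(\Gamma).$$

Hence $\mathrm{pr}_{f_s}(\Gamma,\ \hat s=s)>1-1/k$ for some $s$. This event involves only $N$ observations, so the inequality persists for all $f_0$ in a neighbourhood of $f_s\in O$. Shrink the neighbourhood until

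$$H(f_s,f_0)<\min(\rho_m/3,\tau_1,\ldots,\tau_N).$$

Then $H(f,g_m)<\rho_m/3$ implies $H(f)>\rho_m/3$. Consequently $\Gamma\cap\{\hat s=s\}\subset\Omega_k(f_0)$, with $n=T$. The neighbourhood lies in the set (6), completing the proof.

## 3. Attainable agreement

We now return to an arbitrary prior and ask on which sets a repair can agree with the true posterior.

**3.1 A criterion.** For $f_0\in\mathcal K$ define

$$\lambda(f_0)=\sup_{\varepsilon>0}\ \limsup_n\Pi^n(A_\varepsilon).$$

By the Hewitt–Savage law this is almost surely constant. It vanishes exactly when the true posterior is consistent.

Call a set of densities *refutable* if it has the form

$$\mathcal T=\{f:\mathrm E_f\phi_l\ge0\text{ for }l=1,2,\ldots\},$$

where each $\phi_l$ is a bounded measurable function of finitely many observations.

Every weakly closed set of densities, and hence every Hellinger compact set, is refutable. Indeed, the weak topology is given by the metric $\Delta$ with $\Delta^2(f,g)=\sum_i2^{-i}\{\int x^i(f-g)\,\mathrm dx\}^2$. For fixed $g$ this is the $f$-expectation of a bounded function of two observations, and a weakly closed set is the complement of countably many open $\Delta$-balls.

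The following result is in the spirit of the criterion of Dembo and Peres (1994) for consistent testing.

**Theorem 2.** Let $\Pi$ be any prior and $\mathcal S\subset\mathcal K$. There is a repair which agrees with the true posterior throughout $\mathcal S$ if and only if, for each $\eta>0$, the set $\mathcal S$ is covered by countably many refutable sets $\mathcal T$ with $\lambda\le\eta$ on $\mathcal T\cap\mathcal K$.

**Proof.** Given such a repair, put

$$\mathcal T_N=\Big\{f:\mathrm{pr}_f\Big(\max_{N\le n\le l}\|Q^n-\Pi^n\|\le\eta\Big)\ge\tfrac12\text{ for all }l\ge N\Big\}.$$

These sets are refutable and cover $\mathcal S$. At a point of $\mathcal T_N\cap\mathcal K$, the sequence $Q^n$ is consistent and, with probability at least $\frac12$, stays within $\eta$ of $\Pi^n$ for all $n\ge N$. Hence $\lambda\le\eta$ there.

For the converse we first find, for a refutable $\mathcal T$, statistics $I_n\in\{0,1\}$ with $I_n\to\mathbf 1\{f_0\in\mathcal T\}$ a.s. Rescale so that $|\phi_l|\le1$. For each $l\le n$ such that $\phi_l$ involves at most $\sqrt n$ observations, average $\phi_l$ over consecutive disjoint blocks of $x_1,\ldots,x_n$. Set $I_n=1$ if all these averages are at least $-n^{-1/8}$.

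If $f_0\in\mathcal T$, Hoeffding's inequality bounds $\mathrm{pr}(I_n=0)$ by $n\exp(-\frac12\lfloor\sqrt n\rfloor n^{-1/4})$, which is summable. If $f_0\notin\mathcal T$, the strong law gives $I_n=0$ eventually.

Let $\mathcal T_{jk}$, $k\ge1$, be the cover for $\eta=1/j$, with statistics $I_n^{jk}$. Let $u_{nj}$ be the least $u\ge0$ with $\Pi^n\{H(f,f^n)\le u\}\ge1-2/j$. Since $H(f^n)\to0$, we have $u_{nj}\to0$ a.s. when $f_0\in\mathcal T_{jk}\cap\mathcal K$. Put

$$t_n=\sup_{j,k}\ I_n^{jk}\min\{u_{nj},1/(j+k)\}$$

and

$$Q^n(\cdot)=\Pi^n(\,\cdot\cap B_n)+\Pi^n(B_n^c)\,W^n(\cdot),\qquad B_n=\{f:H(f,f^n)\le t_n\}. \tag{7}$$

For any $f_0\in\mathcal K$, each term in the supremum tends to zero a.s., and only finitely many terms can exceed a given positive number. Thus $t_n\to0$ a.s. Eventually $B_n$ misses $A_\varepsilon$, and then $Q^n(A_\varepsilon)\le W^n(A_\varepsilon)$. So $Q^n$ is a repair.

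If $f_0\in\mathcal S$, then for each $j$ it lies in some $\mathcal T_{jk}$, and so $t_n\ge u_{nj}$ eventually. Then $\|Q^n-\Pi^n\|\le\Pi^n(B_n^c)\le2/j$, completing the proof.

**Remark.** The distribution (7) has a density with respect to $\Pi^n$. It is therefore the posterior for a data-dependent, possibly improper, prior. It also keeps the exponential bound of WH.

**3.2 Illustrations.** The criterion is preserved under countable unions, so the following kinds of agreement can be obtained together.

**Corollary.** Let $\Pi$ be any prior and $r_n\to0$ any positive sequence. There is a repair which agrees with the true posterior

(a) on any given countable union of Hellinger compact subsets of $\mathcal K$ on which the true posterior is consistent;

(b) at $\Pi$-almost every point of $\mathcal K$;

(c) at every $f_0\in\mathcal K$ for which $\Pi^n(A_{r_n})\to0$ a.s.

**Proof.** Part (a) holds because compact sets are refutable. By Doob's theorem the true posterior is consistent $\Pi$-almost everywhere; see Miller (2018, Theorem 2.4), applied to the complete separable space of densities. Part (b) then follows from (a) by inner regularity of $\Pi$.

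For (c) we may take $r_n$ nonincreasing. Let $\mathcal T_N$ consist of the densities under which, for every $L$, there is probability at least $\frac12$ that

$$(\Pi^n\times\Pi^l)\{(f,f'):H(f,f')\le2r_n\}\ge1-\eta\qquad\text{for all }N\le n\le l\le L.$$

These refutable sets cover the set in (c). If $f_0\in\mathcal T_N\cap\mathcal K$, then with probability at least $\frac12$ the inequality holds for all $l\ge n\ge N$. Let $l\to\infty$. By Schwartz's theorem $\Pi^l$ concentrates on every weak neighbourhood of $f_0$, and $H(f,\cdot)$ is weakly lower semicontinuous. Hence $\Pi^n\{H(f)\le2r_n\}\ge1-\eta$ for $n\ge N$. This gives $\lambda(f_0)\le\eta$, completing the proof.

If the true posterior fails at only finitely many points of $\mathcal K$, their complement is a countable union of weakly closed sets, and a repair can agree at all other points of $\mathcal K$. The countable exceptional set of Theorem 1 is thus as small as it can be. That theorem also shows that the rate in (c), though arbitrary, cannot be dispensed with.

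## 4. Rates of convergence

The squared rate determined by prior mass is

$$e_n=e_n(f_0)=n^{-1}+\inf_{\eta>0}\{\eta-n^{-1}\log\Pi(K_\eta)\}.$$

We recall the standard risk bound for $W^n$ (Zhang, 2006; Alquier and Ridgway, 2020), since we need a step of its proof. Suppose $e_n<\infty$ and let $Z_n=\int R_n^{1/2}\,\mathrm d\Pi$. Restricting this integral to $K_\eta$ and using Jensen's inequality gives $-\mathrm E\log Z_n\le ne_n-1$. Also,

$$\tfrac12n\int H^2\,\mathrm dW^n\le\log\int e^{nH^2/2}R_n^{1/2}\,\mathrm d\Pi-\log Z_n,$$

and the integral on the right has expectation at most one. Therefore

$$\mathrm E\int H^2\,\mathrm dW^n\le2e_n. \tag{8}$$

**4.1 Regular prior mass.** The bound (8) can be nearly kept while agreeing with the true posterior in regular cases, and without knowledge of $e_n$. Let $J_n=\int\log(\mathrm dW^n/\mathrm d\Pi)\,\mathrm dW^n$, and fix any positive sequence $M_n\to\infty$.

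**Theorem 3.** Let $Q^n$ be given by (7) with $t_n^2=M_n(1+J_n)/n$. For every prior and every $f_0$ with $e_n<\infty$,

$$\mathrm E\int H^2\,\mathrm dQ^n\le(4M_n+6)\,e_n.$$

Moreover $\|Q^n-\Pi^n\|\to0$ in probability provided that

(i) $\Pi^n\{H^2(f)>L_ne_n\}\to0$ in probability whenever $L_n\to\infty$;

(ii) $ne_n=O\big(1-\log\Pi\{H^2(f)\le Le_n\}\big)$ for each fixed $L$.

Condition (ii) holds, for example, if $-\log\Pi(K_\eta)$ and $-\log\Pi\{H^2\le\eta\}$ are both of exact order $\eta^{-a}$ for some $a>0$, or both of exact order $\log(1/\eta)$. Its role resembles that of the polished tail condition of Szabó, van der Vaart and van Zanten (2015).

**Proof.** Jensen's inequality gives $J_n\le\log\int R_n\,\mathrm d\Pi-2\log Z_n$, so $\mathrm E(1+J_n)\le2ne_n$. By convexity $H^2(f^n)\le\int H^2\,\mathrm dW^n$. Hence

$$\int H^2\,\mathrm dQ^n\le2t_n^2+3\int H^2\,\mathrm dW^n,$$

and the risk bound follows from (8).

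Let $B=\{H^2\le Le_n\}$. By (8), $W^n(B)\ge\frac12$ with probability at least $1-4/L$. Since $J_n\ge-W^n(B)\log\Pi(B)-\log2$, we then have $1+J_n\ge\frac14\{1-\log\Pi(B)\}$. As $L$ is arbitrary, (ii) gives $t_n^2/e_n\to\infty$ in probability. Also $H^2(f^n)/e_n$ is bounded in probability. So for some $L_n\to\infty$, the ball $B_n$ contains $\{H^2\le L_ne_n\}$ with probability tending to one. Now (i) gives $\Pi^n(B_n^c)\to0$ in probability, completing the proof.

**4.2 A lower bound.** Without (ii), no procedure achieves the conclusions of Theorem 3 for all priors, even if $M_n$ grows like $n^\kappa$ with $\kappa<1$. In contrast with part (b) of the Corollary, the failure has positive prior probability. We use random signs, as in lower bounds for adaptive confidence sets (Robins and van der Vaart, 2006).

**Theorem 4.** There are a prior $\Pi$ and integers $n_k\to\infty$ with the following properties. The support $\mathcal F$ of $\Pi$ is Hellinger compact, lies in $\mathcal K$, and consists of densities with values in $[\frac12,\frac32]$. At $\Pi$-almost every $f_0$,

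$$\mathrm E\int H^2\,\mathrm d\Pi^n=O(e_n).$$

Suppose $0\le\kappa<1$ and that a procedure satisfies $\mathrm E\int H^2\,\mathrm dQ^n=O(n^\kappa e_n)$ at each $f_0\in\mathcal F$. Then at $\Pi$-almost every point of a dense open subset of $\mathcal F$, almost surely, $\|Q^{n_k}-\Pi^{n_k}\|\to1$. Moreover $Q^{n_k}$ gives mass tending to one to a ball of radius $n_k^{-(1-\kappa)/5}$ whose centre is at Hellinger distance at least $(20\log n_k)^{-1/2}$ from $f_0$.

**Proof.** Put $n_1=100$, $n_{k+1}=\lceil\exp(n_k^4)\rceil$, $N_k=n_k^3$ and $p_k=1/\log n_k$. Take disjoint intervals $U_k\subset[0,1]$ of length $p_k$, and divide $U_k$ into $N_k$ equal cells.

Let $\theta=(\theta_k)$, with $\theta_k\in\{0\}\cup\{-1,1\}^{N_k}$. If $\theta_k\ne0$, let $f_\theta$ equal $1+\frac12\theta_{ki}$ and $1-\frac12\theta_{ki}$ on the two halves of the $i$th cell of $U_k$. Elsewhere let $f_\theta=1$. Under $\Pi$ the $\theta_k$ are independent, zero with probability $2^{-k}$, and otherwise uniform.

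The map $\theta\mapsto f_\theta$ is a homeomorphism of the compact product space onto $\mathcal F$. Densities sharing the first $k$ coordinates of $f_0\in\mathcal F$ have $D(f)\le(\log3)\sum_{l>k}p_l\le1/n_k$, so $\mathcal F\subset\mathcal K$. If $\theta_k=0$ and $k\ge2$, these densities have prior mass at least $2^{-k}\prod_{l<k}2^{-N_l-1}\ge1/n_k$. Thus

$$e_{n_k}(f_\theta)\le(2+\log n_k)/n_k\qquad\text{when }\theta_k=0. \tag{9}$$

Write $H^2=\sum_kH_k^2$, where $H_k^2\le p_k$ is the contribution of $U_k$. Direct calculation gives $H_k^2>p_k/20$ between a zero and a nonzero coordinate, and also between sign vectors which differ in at least a quarter of their entries. By Hoeffding's inequality and $H^2\le D$, if $\theta_k\ne0$ and $\eta\le p_k/20$, then $\Pi(K_\eta)\le e^{-N_k/8}$. Hence

$$e_n(f_\theta)\ge\tfrac1{20}\min(p_k,N_k/n)\qquad\text{when }\theta_k\ne0. \tag{10}$$

The true posterior factorises over $k$. Coordinate $k$ has at most $2^{N_k+1}$ values. Each has posterior probability at most $(2^{N_k+1}R)^{1/2}$, where $R$ is the likelihood ratio for changing that coordinate alone. Therefore

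$$\mathrm E\,\Pi^n(H_k^2>t)\le\min(1,4^{N_k+1}e^{-nt/2}).$$

Integrating over $t$ and summing over $k$ gives, for an absolute constant $C$,

$$\mathrm E\int H^2\,\mathrm d\Pi^n\le C\sum_k\min(p_k,N_k/n)\le4C\max_k\min(p_k,N_k/n).$$

The last step uses $N_{k+1}\ge2N_k$ and $p_{k+1}\le p_k/2$. Almost every $\theta$ has only finitely many zero coordinates, and for such $\theta$ the bound is $O(e_n)$, by (10) and $e_n\ge1/n$.

Now put $\gamma=(1-\kappa)/5$. Let $\Theta_L$ be the set of $\theta$ for which

$$\mathrm E_\theta\int H^2(f,f_\theta)\,Q^{n_k}(\mathrm df)\le n_k^{-4\gamma}\qquad\text{for all }k\ge L\text{ with }\theta_k=0.$$

These sets are closed and increasing, and by (9) they cover the parameter space. By Baire's theorem the union of their interiors is dense. It is a countable union of cylinders $\Lambda$, each contained in some $\Theta_L$ and restricting only coordinates below $L$. Fix one of them.

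For $\theta\in\Lambda$ and $k\ge L$, let $\theta^{(k)}\in\Lambda$ be $\theta$ with coordinate $k$ set to zero. Let $\Omega_k$ be the event

$$Q^{n_k}\{H(f,f_{\theta^{(k)}})\le n_k^{-\gamma}\}\ge1-1/k.$$

By Markov's inequality it fails under $\theta^{(k)}$ with probability at most $kn_k^{-2\gamma}$.

Let $\Gamma_k$ be the event that no cell of $U_k$ contains two of $x_1,\ldots,x_{n_k}$. Under every $\theta$ it fails with probability at most $n_k^2/N_k=1/n_k$. On $\Gamma_k$, averaging the joint density over the signs in coordinate $k$ gives the joint density under $\theta^{(k)}$. Since the definition of $\Omega_k$ does not involve $\theta_k$,

$$\int_\Lambda\mathrm{pr}_\theta(\Omega_k^c\cup\Gamma_k^c)\,\Pi(\mathrm d\theta)\le kn_k^{-2\gamma}+1/n_k.$$

This is summable. So for almost every $\theta\in\Lambda$, almost surely, $\Omega_k$ and $\Gamma_k$ hold for all large $k$.

On $\Gamma_k$ the true posterior probability that coordinate $k$ is zero is still $2^{-k}$. Every member of $\mathcal F$ with that coordinate nonzero is at distance at least $(p_k/20)^{1/2}$ from $f_{\theta^{(k)}}$. For almost every $\theta$ this includes $f_\theta$ itself once $k$ is large. Since eventually $n_k^{-\gamma}<(p_k/20)^{1/2}$, both conclusions follow, completing the proof.

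The bound (8) is uniform in $f_0$, so for $W^n$ the open set may be taken to be all of $\mathcal F$. With this prior, the pseudo-posterior of WH is severely overconfident along $\{n_k\}$ for almost every density drawn from the prior.

## 5. Discussion

The pseudo-posterior of WH can be brought much closer to the true posterior without losing consistency. It can be made to agree almost everywhere in $\mathcal K$ under the prior, and wherever in $\mathcal K$ the true posterior meets a rate chosen in advance. Theorem 2 gives the exact limit of such improvements. Theorem 1 shows that this limit can fall well short of the set on which the true posterior is consistent, and that the difference can cost accuracy.

Both examples are built for the purpose, and their losses occur along subsequences. The sample sizes in Theorem 1(a) are random, so that result does not compare risks at a fixed $n$. We do not know whether a prior in common use behaves in this way, or whether the factor $M_n$ in Theorem 3 can be removed.
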